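\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bS{\mathbb{S}}
\def\bE{\mathbb{E}}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\dimH{\dim_{\mathrm H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Conf}{Conf}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title[Correlation dimension of RDSs on the circle]{The correlation dimension of\\ random dynamical systems on the circle}
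\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider i.i.d.\ compositions of $C^1$ circle diffeomorphisms, drawn from a compact family with no common invariant probability measure. We prove that every stationary measure has a correlation dimension $D_2$, and more generally an $L^q$ dimension $D_q$ for every $q\in(0,\infty]$, $q\neq1$. No separation, discreteness or uniform contraction is assumed. For $q>1$, the dimension is the only positive zero of a pressure defined by weighted composition operators on $L^q$. The multifractal formalism holds at each $q>1$ where the $L^q$ spectrum is differentiable, and $D_q$ tends to the Hausdorff dimension as $q\downarrow1$. The same results hold for M\"obius maps of spheres. If the system is also weakly contracting on average, we prove a concentration inequality for a two-block correlation sum along one orbit. This sum recovers $D_2$ at the scale $n^{-\beta}$ for $0<\beta<2/D_2$, and fails to do so for $\beta>2/D_2$. Finally, we construct a $C^\infty$ iterated function system for which $D_q$ jumps at $q=1$ and the Hausdorff dimension is discontinuous in the weights.
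\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The correlation dimension of a probability measure is the exponent at which the probability that two independent samples are $r$-close decays with $r$. Since the work of Grassberger and Procaccia \cite{GP}, it has been a standard way of measuring the size of an attractor from data, because it only requires counting close pairs of points in an orbit. Pesin \cite{Pes} gave this procedure a rigorous basis, and Chazottes, Collet and Schmitt \cite{CCS} bounded its fluctuations by means of concentration inequalities.

Salcedo \cite{Sal} developed such inequalities for random dynamical systems that are weakly contracting on average, with circle diffeomorphisms as a main class of examples. One of her applications controls the correlation sum at a given scale. Two questions remain before this can be read as an estimate of a dimension. The first is whether the limit that defines the dimension exists, and how the maps determine it. The second is which scales an orbit of length $n$ can resolve.

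For self-conformal measures, that is, for finitely many uniform contractions, Peres and Solomyak \cite{PS} proved that the $L^q$ dimensions exist whatever the overlaps. Feng \cite{Fe} established the multifractal formalism at the points of differentiability $q\geq1$, and Shmerkin and Solomyak \cite{SS} identified the limit as $q\downarrow1$ for self-similar measures. Kleptsyn, Pollicott and Vytnova \cite{KPV} studied the correlation and Frostman dimensions of self-similar measures through positive operators. There are finer results for uniformly hyperbolic M\"obius systems under a Diophantine condition \cite{Us}, and for harmonic measures of word hyperbolic groups \cite{Ta}.

A general family of circle diffeomorphisms has none of this structure. Contraction in one place is paid for by expansion elsewhere, a composition can undo its earlier contraction, and the group need not be discrete. In this generality, stationary measures are known to be H\"older continuous with some exponent \cite{GKM}. Their exact dimensionality, which describes typical points, has been proved under various hypotheses \cite{HS,BS,HJX,Muk}. The correlation dimension may be governed by atypical points, and we know of no earlier proof of its existence in this setting, even for general Furstenberg measures on the projective line.

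We prove that it exists, and give a formula for it, for every compact family of $C^1$ diffeomorphisms without a common invariant measure. The formula is an equation of Bowen type, in which the pressure is the logarithm of a spectral radius on $L^q$ of Lebesgue measure. Overlaps are accounted for by the operator norm. The starting point is that the mass of a small ball is close to the probability that the inverse maps blow it up. For affine recursions, first passage problems of this kind give Kesten's tail exponent \cite{Kes}. We cut the powers of the operator at such passage times, which are hyperbolic times in the sense of Alves \cite{Al}. Approximate eigenfunctions then produce a measure with the one-sided Gibbs property that Feng obtained for contractions.

The remainder of this section fixes the setting and states the main result. Section~\ref{sec:Lq} contains its general form and the proofs concerning dimensions. Section~\ref{sec:weak} treats systems that are weakly contracting on average, including the estimation of the dimension. Section~\ref{sec:ex} gives two examples that mark the limits of the results. The first seems to be new even among self-conformal measures.

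\subsection{Random dynamical systems}

Let $M=\bS^m$ be the unit sphere, with geodesic distance $d$ and volume $\dd x$. Let $\Conf(M)$ be the group of $C^1$ diffeomorphisms $f$ whose differential at each $x$ is a positive number $|f'(x)|$ times an isometry, with the $C^1$ topology. For $m=1$ it contains all $C^1$ diffeomorphisms of the circle. For $m\geq2$ it is the M\"obius group.

Let $\nu$ be a Borel probability measure on $\Conf(M)$, with support $\cF$. Our standing hypothesis is
\begin{enumerate}[(H)]
\item $\cF$ is compact, and no Borel probability measure on $M$ is invariant under every $f\in\cF$.
\end{enumerate}
For example, (H) holds for the projective action of a compactly supported law on $\mathrm{SL}(2,\bR)$ or $\mathrm{SL}(2,\mathbb C)$ that generates an unbounded, strongly irreducible group. We fix $L\geq2$ with $L^{-1}\leq|f'|\leq L$ for all $f\in\cF$.

Let $F_1,F_2,\dots$ be independent with law $\nu$. The \emph{random dynamical system} (RDS) and the \emph{inverse RDS} are given by
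\[
G_n=F_n\circ\dots\circ F_1,\qquad H_n=F_n^{-1}\circ\dots\circ F_1^{-1},
\]
with $G_0=H_0=\mathrm{id}$, and we write $X_n^x=G_n(x)$. The inverse RDS also satisfies (H), and $H_n^{-1}$ has the same law as $G_n$. A probability measure $\eta$ is \emph{stationary} if $\eta=\int f_*\eta\,\dd\nu(f)$. In that case $\eta(H_nA)$ is a martingale for each Borel set $A$, and $K=\supp\eta$ satisfies $f(K)\subset K$ for all $f\in\cF$.

Following \cite{Sal}, the RDS is \emph{weakly contracting on average} if
\[
\sup_{x,y\in M}\sum_{n\geq0}\bE[d(X_n^x,X_n^y)]<\infty .
\]
For $t\in(0,1]$, it is \emph{contracting on average for $d^t$} if there are $C>0$ and $\lambda<1$ such that $\bE[d(X^x_n,X^y_n)^t]\leq C\lambda^nd(x,y)^t$ for all $x,y,n$.

\subsubsection{Notations}
Balls are open, and $A\approx B$ means that $A/B$ lies between two positive constants independent of the scale. For a stationary measure $\eta$, set
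\[
u(x,r)=\eta(B(x,r)),\quad V_\delta=\{x:d(x,K)<\delta\},\quad b(\delta)=\inf_{x\in K}u(x,\delta).
\]
By compactness, $b(\delta)>0$. The (lower) Hausdorff dimension $\dimH\eta$ is the $\eta$-essential infimum of $\liminf_{r\to0}\log u(x,r)/\log r$.

For $r\in(0,1]$, fix a Borel partition $\cQ_r$ of $M$ into \emph{cells} of diameter less than $r$, each containing a ball of radius $r/6$. For a finite measure $\mu$ and $q\in(0,\infty)$, put
\[
S_q(\mu,r)=\sum_{Q\in\cQ_r}\mu(Q)^q,\qquad S_q(r)=S_q(\eta,r).
\]
A set of diameter $O(r)$ meets boundedly many cells. Hence $S_q(\mu,r)$ changes by a bounded factor if we multiply $r$ by a constant, enlarge each cell by $O(r)$, or replace $\mu$ by a bi-Lipschitz image. For the same reason,
\begin{equation}\label{eq:compare}
S_q(r)\approx r^{-m}\int u(x,r)^q\,\dd x\approx\int u(x,r)^{q-1}\,\dd\eta(x)\qquad(q>1).
\end{equation}
The \emph{$L^q$ dimensions} are the limits, if they exist,
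\[
D_q=\lim_{r\to0}\frac{\log S_q(r)}{(q-1)\log r}\quad(q\neq1),\qquad
D_\infty=\lim_{r\to0}\frac{\log\sup_xu(x,r)}{\log r}.
\]
We write $D_q(\eta)$ when the measure varies. As there are $O(r^{-m})$ cells, the corresponding upper limits are at most $m$. By \eqref{eq:compare}, $D_2$ is the \emph{correlation dimension}. The number $D_\infty$ is the supremum of the H\"older exponents of $\eta$.

\subsection{Main result}

Let $k_r(x,y)=\max\{0,1-d(x,y)/r\}$. The smoothed correlation integral and its estimator are
\[
I(r)=\iint k_r\,\dd\eta\,\dd\eta,\qquad
\hat I_n^x(r)=\frac1{n^2}\sum_{n<i\leq2n}\ \sum_{3n<j\leq4n}k_r(X_i^x,X_j^x).
\]
Note that $I(r)\approx S_2(r)$. We compare two separated blocks of the orbit, so as to discard pairs that are close in time, as advised by Theiler \cite{Th}.

\begin{theoremA}\label{thm:A}
Let $\nu$ be a law on the $C^1$ diffeomorphisms of $\bS^1$ satisfying \textup{(H)}, and let $\eta$ be a stationary measure.
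\begin{enumerate}[\upshape(i)]
\item The correlation dimension $D_2$ of $\eta$ exists and is positive.
\item If $\eta$ has full support, then $D_2$ is the only $t>0$ for which
\[
\phi\longmapsto\int|(f^{-1})'|^{\frac{1+t}2}\,\phi\circ f^{-1}\,\dd\nu(f)
\]
has spectral radius $1$ on $L^2(\bS^1,\dd x)$.
\item Suppose that the RDS is weakly contracting on average, and let $x\in\bS^1$. If $0<\beta<2/D_2$, then almost surely
\[
\lim_{n\to\infty}\frac{\log\hat I_n^x(n^{-\beta})}{\log n^{-\beta}}=D_2 .
\]
If $\beta>2/D_2$, then $\hat I_n^x(n^{-\beta})=0$ with probability tending to $1$.
\end{enumerate}
\end{theoremA}

Parts (i) and (ii) are cases of Theorem~\ref{thm:main}, which also gives the formula when the support is not full. Part (iii) is proved in Section~\ref{sec:est}.

\section{Dimensions of stationary measures}\label{sec:Lq}

Throughout this section, $M=\bS^m$, the law $\nu$ satisfies (H), and $\eta$ is a stationary measure. For $q\in(1,\infty]$, set $\kappa=1-1/q$. For $t\geq0$ and $\delta>0$, define an operator on the complex space $L^q(V_\delta,\dd x)$ by
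\[
\cL_{q,t,\delta}\,\phi(x)=\int|(f^{-1})'(x)|^{\frac mq+\kappa t}\,\phi(f^{-1}x)\,\dd\nu(f),\qquad x\in V_\delta,
\]
where $\phi$ is extended by zero. With $\cE_n(x)=\{H_jx\in V_\delta\text{ for }0\leq j\leq n\}$, its powers are
\begin{equation}\label{eq:powers}
\cL_{q,t,\delta}^n\,\phi(x)=\bE\left[|H_n'(x)|^{\frac mq+\kappa t}\,\phi(H_nx)\,\one_{\cE_n(x)}\right].
\end{equation}
Its spectral radius is therefore nondecreasing in $\delta$, and we define the \emph{pressure}
\[
P_q(t)=\lim_{\delta\downarrow0}\,\log\spr(\cL_{q,t,\delta}).
\]
When $K=M$, the operator does not depend on $\delta$. We also set
\[
E_\beta=\Big\{x\in K:\lim_{r\to0}\frac{\log u(x,r)}{\log r}=\beta\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume \textup{(H)}, and let $\eta$ be a stationary measure.
\begin{enumerate}[\upshape(i)]
\item The limit $D_q$ exists for every $q\in(0,1)\cup(1,\infty]$.
\item For $q\in(1,\infty]$, we have $D_q>0$. The function $P_q$ is finite and convex, negative on $(0,D_q)$ and positive on $(D_q,\infty)$.
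\item If $\tau(q)=(q-1)D_q$ is differentiable at $q\in(1,\infty)$ and $\beta=\tau'(q)$, then $\dimH E_\beta=q\beta-\tau(q)$. Moreover, $E_{D_\infty}\neq\emptyset$.
\end{enumerate}
\end{theorem}

The function $\tau$ is concave, so (iii) applies to all but countably many $q>1$. The next result gives a deviation bound for the local dimension.

\begin{theorem}\label{thm:one}
Under the assumptions of Theorem~\ref{thm:main}, $\lim_{q\downarrow1}D_q=\dimH\eta$. For each $t<\dimH\eta$ there is $a>0$ such that, for all small $r$,
\[
\eta\{x:u(x,r)\geq r^t\}\leq r^a .
\]
\end{theorem}

Theorem~\ref{thm:example} will show that the analogous statements for $q\uparrow1$ and for the opposite tail are false.

\begin{corollary}\label{cor:lsc}
Let $\nu$ satisfy \textup{(H)}, and let $\nu_k\to\nu$ weakly, with all supports in one compact subset of $\Conf(M)$. Let $\eta_k$ be $\nu_k$-stationary, with $\eta_k\to\eta$ weakly. Suppose that each neighborhood of $\supp\eta$ contains $\supp\eta_k$ for large $k$, as is the case if $\eta$ has full support. Then, for $1<q<\infty$,
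\[
\liminf_{k\to\infty}D_q(\eta_k)\geq D_q(\eta)\quad\text{and}\quad\liminf_{k\to\infty}\dimH\eta_k\geq\dimH\eta .
\]
\end{corollary}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:dist}
For each $\eps>0$ there is $\delta_\eps\in(0,1]$ with the following property. Let $f_1,\dots,f_n\in\cF\cup\cF^{-1}$ and $g_j=f_j\circ\dots\circ f_1$. If $r\e^{\eps j}|g_j'(y)|\leq\delta_\eps$ for $0\leq j<n$, then for all distinct $z,z'\in B(y,r)$,
\[
\e^{-\eps n}|g_n'(y)|\leq\frac{d(g_nz,g_nz')}{d(z,z')}\leq\e^{\eps n}|g_n'(y)| .
\]
\end{lemma}

\begin{proof}
The functions $\log|f'|$, $f\in\cF\cup\cF^{-1}$, are equicontinuous. The mean value inequality for $f$ and $f^{-1}$ gives the case $n=1$. If the conclusion holds for $g_j$ with $j<n$, then $g_jB(y,r)\subset B(g_jy,\delta_\eps)$, and the case $n=1$ applies to $f_{j+1}$ on this ball.
\end{proof}

The next lemma is a known consequence of the invariance principle; see \cite{Cr,Mal,BM}. The appendix contains a short proof.

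\begin{lemma}\label{lem:moment}
There are $\alpha,c\in(0,1)$ and $C_0\geq1$ such that, for all $x$ and $n$,
\[
\bE[|G_n'(x)|^\alpha]\leq C_0\e^{-cn}\quad\text{and}\quad\bE[|H_n'(x)|^\alpha]\leq C_0\e^{-cn}.
\]
\end{lemma}

We reserve $\alpha,c,C_0$ for these constants. For $\eps\leq c/2$, the sum $\sum_n(\e^{\eps n}|G_n'(x)|)^\alpha$ has expectation bounded uniformly in $x$, and so does the sum for $H_n$. In particular,
\begin{equation}\label{eq:tozero}
\e^{\eps n}|G_n'(x)|\to0\quad\text{and}\quad\e^{\eps n}|H_n'(x)|\to0\quad\text{almost surely}.
\end{equation}
By Markov's inequality and Lemma~\ref{lem:dist}, there is also $\delta\in(0,1]$, depending on $\eps$, such that for every $y\in M$,
\begin{equation}\label{eq:local}
\bP\Big(G_nB(y,\delta)\subset B\big(G_ny,\e^{\eps n}|G_n'(y)|\big)\text{ for all }n\Big)\geq1-\eps .
\end{equation}
The following consequences are standard, and we argue as in \cite{Mal}.

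\begin{lemma}\label{lem:structure}
Stationary measures have no atoms, and only finitely many are ergodic. If $\eta$ is ergodic, $z\in K$, and $B$ is an open set meeting $K$, then $\bP(G_kz\in B)>0$ for some $k$.
\end{lemma}

\begin{proof}
By stationarity, the atoms of maximal mass would form a finite invariant set, contradicting (H).

Take $\delta$ as in \eqref{eq:local} for $\eps=c/2$. Suppose that two ergodic stationary measures give mass to $B(y,\delta)$. For each of them, pick a point of this ball whose random orbit almost surely equidistributes to it. By \eqref{eq:tozero} and \eqref{eq:local}, the two orbits are asymptotic with positive probability, so the measures coincide. Finitely many such balls cover $M$, which proves finiteness.

Finally, the closure of the orbit of $z$ under the semigroup generated by $\cF$ lies in $K$ and carries an ergodic stationary measure. By the previous paragraph this measure is $\eta$, so the orbit is dense in $K$.
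\end{proof}

We will estimate operator norms by a version of the Schur test.

\begin{lemma}\label{lem:schur}
Let $1<q<\infty$, let $g$ be a random element of a compact subset of $\Conf(M)$, and let $a(g,y),w(g,y)\geq0$ be bounded Borel functions. The operator
\[
\cT\phi(x)=\bE\left[|(g^{-1})'(x)|^{\frac mq}\,\big((aw)(g,g^{-1}x)\big)^\kappa\,\phi(g^{-1}x)\right]
\]
on $L^q(M,\dd x)$ satisfies
\[
\|\cT\|^q\leq\sup_x\big(\bE[w(g,g^{-1}x)]\big)^{q-1}\,\sup_y\bE[a(g,y)^{q-1}].
\]
\end{lemma}

\begin{proof}
By H\"older's inequality, $|\cT\phi(x)|^q$ is at most
\[
\big(\bE[w(g,g^{-1}x)]\big)^{q-1}\,\bE\left[|(g^{-1})'(x)|^m\,a(g,g^{-1}x)^{q-1}|\phi(g^{-1}x)|^q\right].
\]
Bound the first factor by its supremum, integrate, and substitute $y=g^{-1}x$.
\end{proof}

Taking $g=H_n^{-1}$, $a=1$ and $w=|g'(y)|^{-t}$, we obtain
\begin{equation}\label{eq:norm}
\|\cL_{q,t,\delta}^n\|\leq\sup_x\big(\bE[|H_n'(x)|^t]\big)^\kappa .
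\end{equation}
For $q=\infty$ this is immediate from \eqref{eq:powers}.

\subsection{Proofs of the main dimension results}

We first show that negative pressure makes balls light.

\begin{proposition}\label{prop:upper}
Let $q\in(1,\infty]$ and $t>0$. If $P_q(t)<0$, then
\[
\|u(\cdot,r)\|_{L^q(\dd x)}=O\big(r^{\frac mq+\kappa t}\big).
\]
Consequently, the lower limit in the definition of $D_q$ is at least $t$.
\end{proposition}

\begin{proof}
Put $s=m/q+\kappa t$. Choose $\delta$ such that $\cL=\cL_{q,t,\delta}$ has spectral radius less than $1$. Then choose $\eps\leq c/2$ with $\sum_j\e^{\eps sj}\|\cL^j\|<\infty$, and let $\delta'=\min\{\delta,\delta_\eps\}/(\e^\eps L)$. For $x\in M$ and $r<\delta'$, set
\[
B=B(x,r),\qquad r_n=r\e^{\eps n}|H_n'(x)|,\qquad\sigma=\inf\{n:r_n\geq\delta'\}.
\]
For $n\leq\sigma$ we have $r_n\leq\delta$ and, by Lemma~\ref{lem:dist}, $H_nB\subset B(H_nx,r_n)$.

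Suppose that $\sigma=j$ and $\eta(H_jB)>0$. Since $K$ is forward invariant, all the sets $H_iB$, $i\leq j$, meet $K$. Thus $\cE_j(x)$ occurs. Stopping the martingale $\eta(H_nB)$ at $\sigma$ gives
\[
u(x,r)\leq\sum_{j=1}^n\bP\big(\{\sigma=j\}\cap\cE_j(x)\big)+\bE\Big[\sup_yu(y,r_n)\Big].
\]
The last term tends to zero by \eqref{eq:tozero}, because $\eta$ has no atoms. On $\{\sigma=j\}$ we have $1\leq(r_j/\delta')^s$. By \eqref{eq:powers},
\[
u(x,r)\leq(r/\delta')^s\sum_{j\geq1}\e^{\eps sj}\,\cL^j\one(x),
\]
and we take $L^q$ norms. The last assertion follows from \eqref{eq:compare} if $q<\infty$, and from $\sup_xu(x,r)\leq\|u(\cdot,2r)\|_\infty$ if $q=\infty$.
\end{proof}

We can now describe $P_q$. By \eqref{eq:powers} and H\"older's inequality, the function $t\mapsto\frac1n\log\|\cL^n_{q,t,\delta}\|$ is convex and $(\log L)$-Lipschitz. So $P_q$ is either finite and convex, or identically $-\infty$. Proposition~\ref{prop:upper} shows that $P_q(t)\geq0$ for $t>m$, which excludes the second case. By \eqref{eq:norm} and Lemma~\ref{lem:moment}, $P_q(0)\leq0$ and $P_q(\alpha)<0$. Hence $P_q$ has a unique positive zero
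\[
t_q\in(\alpha,m],
\]
and it is negative on $(0,t_q)$ and positive on $(t_q,\infty)$. The next proposition finds heavy balls at every scale.

\begin{proposition}\label{prop:gibbs}
For $1<q<\infty$, there is a probability measure $\mu_q$ on $K$ such that, for each $\gamma>0$, some $r_0>0$, all $r<r_0$ and all $x_0\in M$,
\begin{equation}\label{eq:gibbs}
\mu_q(B(x_0,r))^{1/q}\leq r^{-\kappa t_q-\gamma}\,u(x_0,2r)+r^{m+1}.
\end{equation}
For $q=\infty$, there is $x_*\in K$ such that, for each $\gamma>0$ and all small $r$,
\begin{equation}\label{eq:gibbsinf}
1\leq r^{-t_\infty-\gamma}\,u(x_*,2r)+r^{m+1}.
\end{equation}
\end{proposition}

\begin{proof}
Write $t=t_q$ and $\cL_k=\cL_{q,t,1/k}$. We have $\spr(\cL_k)\geq1$ and $\|\cL_k\|\leq L^m$. Boundary points of the spectrum are approximate eigenvalues. So there are unit vectors $\phi_k$ and numbers $z_k$, with $1\leq|z_k|\leq L^m$, such that $\|\cL_k\phi_k-z_k\phi_k\|\leq1/k$. It follows that
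\begin{equation}\label{eq:eigen}
\lim_{k\to\infty}\|\cL_k^j\phi_k-z_k^j\phi_k\|=0\quad\text{for each }j .
\end{equation}
We will prove that, for small $r$ and all $x_0$,
\begin{equation}\label{eq:claim}
\limsup_{k\to\infty}\|\one_{B(x_0,r)}\phi_k\|\leq r^{-\kappa t-\gamma}u(x_0,2r)+r^{m+1}.
\end{equation}
This suffices. If $q<\infty$, let $\mu_q$ be a weak limit point of $|\phi_k|^q\dd x$. If $q=\infty$, choose $x_k$ with $\|\one_{B(x_k,1/k)}\phi_k\|=1$, and let $x_*$ be a limit point of $(x_k)$.

Choose $A$ and then $\eps>0$ such that
\[
\kappa(cA/2-m)\geq m+2,\qquad\eps m\leq c/2,\qquad\eps mA\leq\gamma/2 .
\]
Let $r<1$, $n=\lceil A\log(1/r)\rceil$ and $k\geq2/\delta_\eps$, and set
\[
\sigma(x)=\inf\{j:\e^{-\eps j}|H_j'(x)|\geq1/r\}.
\]
Define $\cT_j$ by inserting the indicator of $\{\sigma(x)=j\}$ in the formula \eqref{eq:powers} for $\cL_k^j$. Define $\cR$ by inserting that of $\{\sigma(x)>n\}$ in the formula for $\cL_k^n$. The Markov property gives
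\[
\cL_k^n=\sum_{j=1}^n\cT_j\,\cL_k^{n-j}+\cR .
\]
Apply this identity to $\phi_k$, divide by $z_k^n$, and use \eqref{eq:eigen}. As $k\to\infty$,
\begin{equation}\label{eq:renewal}
\|\one_{B(x_0,r)}\phi_k\|\leq\sum_{j=1}^n\|\one_{B(x_0,r)}\cT_j\|+\|\cR\|+o(1).
\end{equation}

On $\{\sigma(x)>n\}$ we have $|H_n'(x)|^t\leq(\e^{\eps n}/r)^m|H_n'(x)|^\alpha$. By \eqref{eq:norm} and Lemma~\ref{lem:moment},
\begin{equation}\label{eq:R}
\|\cR\|\leq\big(r^{-m}\e^{\eps mn}C_0\e^{-cn}\big)^\kappa\leq C_0r^{m+2}.
\end{equation}

Now suppose that $x\in B(x_0,r)$, that $\sigma(x)=j\leq n$, and that $\cE_j(x)$ occurs. Put $y=H_jx$, and apply $F_j,F_{j-1},\dots,F_1$ to $y$ in this order. The partial compositions $g_l=H_{j-l}\circ H_j^{-1}$ satisfy
\[
|g_l'(y)|=\frac{|H_{j-l}'(x)|}{|H_j'(x)|}\leq\e^{-\eps l}\quad(0\leq l\leq j),\qquad|g_j'(y)|\leq r\e^{-\eps j},
\]
by the definition of $\sigma$. Lemma~\ref{lem:dist} gives
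\[
H_j^{-1}B(y,\delta_\eps)\subset B(x,r)\subset B(x_0,2r).
\]
Since $d(y,K)<\delta_\eps/2$, the event
\[
\cA_j=\{\eta(H_jB(x_0,2r))\geq b\},\qquad b=b(\delta_\eps/2),
\]
occurs. This event does not depend on $x$, and $\bP(\cA_j)\leq u(x_0,2r)/b$ by stationarity. Moreover, $|H_j'(x)|\leq L\e^{\eps n}/r$ when $\sigma(x)=j$. Therefore
\[
|\one_{B(x_0,r)}\cT_j\phi|\leq(L\e^{\eps n}/r)^{\kappa t}\;\bE\left[\one_{\cA_j}\,|H_j'|^{\frac mq}\,|\phi\circ H_j|\right].
\]
Each map $\phi\mapsto|H_j'|^{m/q}\phi\circ H_j$ is an isometry of $L^q(M,\dd x)$. Minkowski's inequality yields
\[
\sum_{j=1}^n\|\one_{B(x_0,r)}\cT_j\|\leq\frac nb\,(L\e^{\eps n})^m\,r^{-\kappa t}u(x_0,2r)\leq r^{-\kappa t-\gamma}u(x_0,2r)
\]
for small $r$. Together with \eqref{eq:renewal} and \eqref{eq:R}, this proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $q>1$]
By Proposition~\ref{prop:upper}, the lower limit defining $D_q$ is at least $t_q$. For $q=\infty$, inequality \eqref{eq:gibbsinf} gives $D_\infty=t_\infty$ and $x_*\in E_{D_\infty}$.

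Let $q<\infty$. Pick $x_Q\in Q$ for each $Q\in\cQ_r$, and put $v_Q=u(x_Q,2r)$. Then $u(x,r)\leq v_Q\leq u(x,3r)$ for $x\in Q$, and $\sum_Qv_Q^p\approx S_p(r)$ for each $p>1$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:cell}
\mu_q(Q)\leq2^qr^{-(q-1)t_q-q\gamma}v_Q^q+2^qr^{m+1}.
\end{equation}
Sum over the $O(r^{-m})$ cells and rename $\gamma$. For each $\gamma>0$ and all small $r$, we get
\begin{equation}\label{eq:finite}
S_q(r)\geq r^{(q-1)t_q+\gamma}.
\end{equation}
Hence $D_q$ exists and equals $t_q$. This proves (ii), and (i) for $q>1$.

Let $\beta=\tau'(q)$ and $\eps>0$. Choose $h\in(0,q-1)$ with $\tau(q\pm h)\geq\tau(q)\pm h\beta-h\eps/2$. The sum of $v_Q^q$ over the cells with $v_Q\notin[r^{\beta+\eps},r^{\beta-\eps}]$ is at most
\[
r^{-h(\beta-\eps)}\sum_Qv_Q^{q+h}+r^{h(\beta+\eps)}\sum_Qv_Q^{q-h}\leq r^{\tau(q)+h\eps/2+o(1)}.
\]
By \eqref{eq:cell} with $q\gamma<h\eps/2$, the total $\mu_q$-mass of these cells is bounded by a positive power of $r$. The Borel--Cantelli lemma along $r=2^{-j}$ gives $\mu_q(E_\beta)=1$. By \eqref{eq:gibbs}, the lower local dimension of $\mu_q$ on $E_\beta$ is at least $\min\{q\beta-\tau(q),m+1\}$. Since $\dimH E_\beta\leq m$, the mass distribution principle gives $\dimH E_\beta\geq q\beta-\tau(q)$.

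Conversely, for all small $r$, a given point of $E_\beta$ lies in a cell with $v_Q\geq r^{\beta+\eps}$. There are at most $r^{\tau(q)-q(\beta+\eps)+o(1)}$ such cells. This gives the opposite inequality and proves (iii).
\end{proof}

For $q<1$ we adapt the supermultiplicativity argument of \cite{PS}, using passage times in place of uniform contraction.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $0<q<1$]
Here $\mu\mapsto S_q(\mu,r)$ is monotone, concave and subadditive. By Lemma~\ref{lem:structure}, $S_q(\eta,r)$ is comparable to its maximum over the finitely many ergodic components. So we may assume that $\eta$ is ergodic. Fix $\gamma>0$. It suffices to prove that, for all small $r$ and all $\rho\in(0,1]$,
\begin{equation}\label{eq:super}
S_q(r^{1+\gamma}\rho)\geq r^\gamma S_q(r)S_q(\rho).
\end{equation}
Indeed, iterating \eqref{eq:super} gives
\[
\liminf_{\rho\to0}\frac{\log S_q(\rho)}{\log(1/\rho)}\geq\frac1{1+\gamma}\left(\frac{\log S_q(r)}{\log(1/r)}-\gamma\right).
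\]
We then take the upper limit as $r\to0$ and let $\gamma\to0$.

Choose $A$ with $cA/2\geq(m+1)/q+2$, and $\eps\leq c/2$ with $4\eps A\leq\gamma$. Cover $K$ by balls $B_1,\dots,B_\ell$ of radius $\delta_\eps/2$ centered in $K$. The positive constants $c_1,c_2,\dots$ below do not depend on $r$ or $\rho$. We first note that
\begin{equation}\label{eq:ball}
S_q(\eta|_{B_i},\rho)\geq c_1S_q(\rho).
\end{equation}
To see this, let $z\in K$. By Lemma~\ref{lem:structure}, there are an integer $k$, a ball $W\ni z$ and an event $\cA$ of positive probability on which $G_kW\subset B_i$. Then $\eta|_{B_i}\geq\bE[\one_{\cA}(G_k)_*(\eta|_W)]$. Since $G_k$ is $L^k$-bi-Lipschitz, concavity bounds $S_q(\eta|_{B_i},\rho)$ from below by a constant times $S_q(\eta|_W,\rho)$. Finitely many such $W$ cover $K$, and \eqref{eq:ball} follows.

Let $n=\lceil A\log(1/r)\rceil$. Let $X_0$ have law $\eta$ and be independent of the maps, let $X_j=G_j(X_0)$, and set
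\[
a_j=\e^{\eps j}\,|(F_n\circ\dots\circ F_{n-j+1})'(X_{n-j})|,\qquad a_0=1 .
\]
By Lemma~\ref{lem:moment}, $\bP(a_n>r)\leq C_0r^{-\alpha}\e^{-cn/2}\leq r^{(m+1)/q}$ for small $r$. If $a_n\leq r$, let $j$ be the first index with $a_j\leq r$. Then $a_j\geq r/L$, and $a_j/a_{j-l}\leq1$ for $0\leq l\leq j$. By Lemma~\ref{lem:dist}, for small $r$ the map $F_n\circ\dots\circ F_{n-j+1}$ multiplies all distances in $B(X_{n-j},\delta_\eps)$ by factors in $[r^{1+\gamma},r]$.

Let $\cA_{j,i}$ be the event that $G_j$ multiplies all distances in $B_i$ by factors in this interval, and put
\[
\eta_{j,i}=\bE\left[\one_{\cA_{j,i}}(G_j)_*(\eta|_{B_i})\right].
\]
The point $X_{n-j}$ has law $\eta$ and is independent of the later maps. Therefore
\[
\eta_{j,i}\leq\eta\leq\zeta+\sum_{j'=1}^n\sum_{i'=1}^\ell\eta_{j',i'},
\]
where $\zeta$ has mass at most $r^{(m+1)/q}$. As $S_q(\zeta,r)=O(r)$ and $S_q(r)\geq1$, some pair $(j,i)$ satisfies $S_q(\eta_{j,i},r)\geq S_q(r)/(2n\ell)$.

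Split $\cA_{j,i}$ according to the cell $Q\in\cQ_r$ that contains the image of the center of $B_i$. Let $p_Q$ be the probabilities of the parts, and $\eta_{j,i}=\sum_Q\zeta_Q$ the corresponding decomposition. The measure $\zeta_Q$ has mass at most $p_Q$ and is carried by the $r$-neighborhood of $Q$. These neighborhoods have bounded overlap, so
\[
\sum_Qp_Q^q\geq\frac{c_2}nS_q(r),\qquad S_q(r^{1+\gamma}\rho)\geq c_3\sum_QS_q(\zeta_Q,r^{1+\gamma}\rho).
\]
On $\cA_{j,i}$, the preimages under $G_j$ of the cells of $\cQ_{r^{1+\gamma}\rho}$ cut $B_i$ into sets of diameter at most $\rho$. Hence
\[
S_q\big((G_j)_*(\eta|_{B_i}),r^{1+\gamma}\rho\big)\geq c_4S_q(\eta|_{B_i},\rho).
\]
By concavity and \eqref{eq:ball}, $S_q(\zeta_Q,r^{1+\gamma}\rho)\geq c_1c_4\,p_Q^qS_q(\rho)$. Since $n=O(\log(1/r))$, inequality \eqref{eq:super} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $q>1$, Markov's inequality and \eqref{eq:compare} give
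\[
\eta\{x:u(x,r)\geq r^t\}\leq r^{(q-1)(D_q-t)+o(1)}.
\]
By the Borel--Cantelli lemma, $D_q\leq\dimH\eta$. Both assertions will thus follow if we show, for $0<t<t'<\dimH\eta$, that $P_q(t)<0$ when $q$ is close to $1$.

Choose $0<\eps<\min\{c/2,1/3\}$ so small that
\[
\Theta\coloneqq2\eps m-(1-3\eps)(t'-t)c/2+3\eps m\log L<0 .
\]
Take $\delta$ from \eqref{eq:local}, and put $V=V_{\delta/2}$ and $b=b(\delta/2)$. For small $r_1$, the set
\[
Z=\{z:u(z,r)\leq r^{t'}\text{ for all }r\leq r_1\}
\]
has measure at least $1-\eps b$. Let $n$ be large and $g=G_n$. Call $(g,y)$ \emph{good} if $y\in V$ and
\begin{gather*}
gB(y,\delta)\subset B\big(gy,\e^{\eps n}|g'(y)|\big),\\
gB(y,\delta)\cap Z\neq\emptyset,\qquad|g'(y)|\leq\e^{-cn/2}.
\end{gather*}
For fixed $y\in V$, each of the three conditions fails with probability at most $\eps$. For the first and third, use \eqref{eq:local} and Lemma~\ref{lem:moment}. If the second fails, then $\eta(g^{-1}(M\setminus Z))\geq b$, whereas this variable has mean at most $\eps b$.

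Next fix $x$ and an integer $k$, and put $\rho=\e^{\eps n-k}$. Consider the event that $(g,y)$ is good and $\e^{-k-1}<|g'(y)|\leq\e^{-k}$, where $y=g^{-1}x$. On this event $\eta(g^{-1}B(x,\rho))\geq b$. If it is nonempty, then $B(x,\rho)$ meets $Z$, and $2\rho\leq r_1$ for large $n$. Its probability is therefore at most $u(x,\rho)/b\leq(2\rho)^{t'}/b$.

Set $w(g,y)=|g'(y)|^{-t'}$ on good pairs and $w=1$ otherwise. Summing over $0\leq k\leq n\log L$, we get $\bE[w(g,g^{-1}x)]\leq\e^{2\eps mn}$ for all $x$, if $n$ is large. Fix such an $n$. Lemma~\ref{lem:schur}, with $a=\one_V(y)|g'(y)|^{-t}/w$, gives
\[
\|\cL^n_{q,t,\delta/2}\|^q\leq\sup_{y\in V}\bE\big[\e^{(q-1)Y_y}\big],\qquad Y_y=2\eps mn+\log a(g,y).
\]
The variables $Y_y$ are uniformly bounded, and $\bE[Y_y]\leq\Theta n<0$. By Taylor's formula, the right side is less than $1$ for $q$ close to $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lsc}]
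The measure $\eta$ is $\nu$-stationary. Each element of $\supp\nu$ is a limit of elements of $\supp\nu_k$, so $\nu_k$ satisfies (H) for large $k$. The numbers $L$ and $\delta_\eps$ can be chosen independently of $k$. The same holds for $\alpha,c,C_0$, because the inequalities $\sup_x\bE[|G_N'(x)|^\alpha]<1/2$ and $\sup_x\bE[|H_N'(x)|^\alpha]<1/2$ at a fixed time $N$ persist for large $k$. For each $\delta$, the hypothesis on the supports bounds $b(\delta)$ for $\eta_k$ from below, uniformly in large $k$.

The range of $r$ in \eqref{eq:finite} depends only on these data and on $m,q,\gamma$. Thus, for each small $r$ and all large $k$,
\[
(q-1)D_q(\eta_k)+\gamma\geq\frac{\log S_q(\eta_k,r)}{\log r}.
\]
We also have $\limsup_kS_q(\eta_k,r)\leq\sum_Q\eta(\overline Q)^q\approx S_q(\eta,r)$. Letting $k\to\infty$, $r\to0$ and $\gamma\to0$ proves the first inequality. The second follows from it and Theorem~\ref{thm:one}, since $\dimH\eta_k\geq D_q(\eta_k)$.
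\end{proof}

\section{Weakly contracting on average RDSs}\label{sec:weak}

In this section we assume (H) and weak contraction on average. Any two orbits are then almost surely asymptotic, so the stationary measure $\eta$ is unique.

\subsection{The range of contraction on average}

Contraction on average for $d^t$ with $t$ small is known for proximal circle systems without invariant measure \cite{GS,BM}; see also \cite{Sal}. The formula for $D_\infty$ identifies the admissible exponents. The following lemma is the usual passage from local to global contraction.

\begin{lemma}\label{lem:CA}
Let $t\in(0,1]$. The RDS is contracting on average for $d^t$ if and only if $\sup_x\bE[|G_n'(x)|^t]$ decays exponentially. In particular, it is contracting on average for $d^\alpha$.
\end{lemma}

\begin{proof}
Necessity follows by letting $y\to x$. For sufficiency, use Lemma~\ref{lem:dist} to find $N$ and $\delta$ such that $\Delta_k=d(X^x_{kN},X^y_{kN})^t$ satisfies $\bE[\Delta_1]\leq\Delta_0/2$ whenever $\Delta_0\leq\delta$. Let $\sigma$ be the first $k\geq0$ with $\Delta_k>\delta$. Then $\bE[\Delta_k\one_{\sigma\geq k}]\leq2^{-k}\Delta_0$, and so $\bP(\sigma=j)\leq2^{-j}\Delta_0/\delta$. With $v_k=\sup_{x,y}\bE[\Delta_k]$, we obtain
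\[
\bE[\Delta_k]\leq\Delta_0\Big(2^{-k}+\delta^{-1}\sum_{j<k}2^{-j}v_{k-j}\Big).
\]
The factor in parentheses is bounded, so the pseudometrics $(x,y)\mapsto\bE[\Delta_k]$ are equicontinuous. They tend to zero pointwise, hence $v_k\to0$. The factor is therefore less than $1$ for some $k$, and iteration finishes the proof.
\end{proof}

\begin{corollary}
Let $M=\bS^1$, assume \textup{(H)} and weak contraction on average, and suppose that the inverse RDS has a stationary measure $\eta^-$ of full support. For $t\in(0,1]$, the RDS is contracting on average for $d^t$ if and only if $t<D_\infty(\eta^-)$.
\end{corollary}

\begin{proof}
For the inverse RDS, $P_\infty(t)=\lim_n\frac1n\log\sup_x\bE[|G_n'(x)|^t]$. Apply Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:CA}.
\end{proof}

\subsection{Estimating the correlation dimension}\label{sec:est}

The inequality in \cite{Sal} concerns the sum over all pairs of distinct times. For a fixed relative error, its exponent is of order $nr^2I(r)^2$, so it is informative at $r=n^{-\beta}$ for $\beta<1/(2+2D_2)$. The inequality below reaches every $\beta<2/D_2$. This threshold was predicted by Eckmann and Ruelle \cite{ER}, and it also governs the shortest distance between orbits of mixing systems \cite{BLR}.

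\begin{theorem}\label{thm:est}
Assume \textup{(H)} and weak contraction on average. There are $C,a>0$ such that, for all $x\in M$, all integers $1\leq w\leq n$ and all $r,\theta\in(0,1)$,
\[
\bP\left(\Big|\frac{\hat I_n^x(r)}{I(r)}-1\Big|>\theta\right)\leq Cw^2\exp\left(-\frac{a\theta^2n\sqrt{I(r)}}w\right)+\frac{C\e^{-aw}}{\theta r^{m+1}}.
\]
\end{theorem}

\begin{proof}
The constants $C,a$ may change from line to line. Let $\xi_i$ be independent with law $\eta$, and independent of the maps. For $i>n$, set $Y_i=F_i\circ\dots\circ F_{i-w+1}(\xi_i)$. Each $Y_i$ has law $\eta$, and $\bE[d(X_i^x,Y_i)]\leq C\e^{-aw}$ by Lemma~\ref{lem:CA}. Let $\tilde I$ be the estimator formed with the $Y_i$. Since $k_r$ is $r^{-1}$-Lipschitz in each variable,
\begin{equation}\label{eq:replace}
\bE\big[|\hat I_n^x(r)-\tilde I|\big]\leq C\e^{-aw}/r .
\end{equation}
As $I(r)\geq r^m/C$, the last term in the theorem bounds the probability that this difference exceeds $\theta I(r)/2$.

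Split both blocks of indices into residue classes modulo $w$. Then $\tilde I$ is a convex combination of $w^2$ averages of $k_r(Y_i,Y_j)$ over products $J_1\times J_2$. For each of them, the variables indexed by $J_1\cup J_2$ are independent, and $n/(2w)\leq|J_1|,|J_2|\leq2n/w$. Put $S=S_2(r)\approx I(r)$ and $N=n\sqrt S/w$. We may assume $N\geq1$, as the theorem is trivial otherwise.

We use Chernoff's bound: a sum of independent variables in $[0,B]$, with total mean $\mu$, has relative error above $\vartheta\in(0,1)$ with probability at most $2\e^{-\vartheta^2\mu/(3B)}$. Let $\Phi(y)=\sum_{i\in J_1}k_r(Y_i,y)$. Since $\eta(Q)\leq\sqrt S$ for every cell, $\int\Phi\,\dd\eta$ is a sum of independent variables in $[0,C\sqrt S]$. It is thus within relative error $\theta/5$ of $|J_1|I(r)$, except with probability $2\e^{-a\theta^2N}$.

Let $l=\lceil12N\rceil$. The probability that some cell of $\cQ_r$ contains $l$ of the points $Y_i$, $i\in J_1$, is at most
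\[
\sum_Q\Big(\frac{\e|J_1|\eta(Q)}l\Big)^l\leq2^{-l}\sum_Q\Big(\frac{\eta(Q)}{\sqrt S}\Big)^l\leq2^{-l}.
\]
Outside this event, $\sup\Phi\leq CN$.

Condition on $(Y_i)_{i\in J_1}$ outside the two exceptional events. The sum $\sum_{j\in J_2}\Phi(Y_j)$ has terms in $[0,CN]$ and mean comparable to $N^2$. Its relative error is at most $\theta/5$, except with probability $2\e^{-a\theta^2N}$. The average over $J_1\times J_2$ is then within $\theta I(r)/2$ of $I(r)$. A union bound over the $w^2$ products completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}\,\textup{(iii)}]
Let $r=n^{-\beta}$, so that $I(r)=n^{-\beta D_2+o(1)}$. If $\beta<2/D_2$, apply Theorem~\ref{thm:est} with $w=\lceil\log^2n\rceil$. The bound is summable in $n$ for each $\theta$, so $\hat I_n^x(r)/I(r)\to1$ almost surely.

If $\hat I_n^x(r)\neq0$, then $\hat I_n^x(2r)\geq1/(2n^2)$. By Markov's inequality and \eqref{eq:replace} with $w=n$,
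\[
\bP\big(\hat I_n^x(r)\neq0\big)\leq2n^2\big(I(2r)+C\e^{-an}/r\big).
\]
This tends to zero if $\beta>2/D_2$.
\end{proof}

\section{Examples}\label{sec:ex}

We identify $\bS^1$ with $\bR/2\pi\mathbb Z$ and put $J=[0,1]$. If an orientation-preserving circle homeomorphism has a fixed point, its invariant probability measures are carried by its fixed points. So a family of such maps without a common fixed point has no common invariant measure.

\subsection{A jump at \texorpdfstring{$q=1$}{q=1}}

Let $\cO$ be the open set of triples $(f_1,f_2,f_3)$ of $C^\infty$ circle diffeomorphisms that send $J$ into its interior, satisfy $0<f_i'<1/9$ on $J$, and have no common fixed point. With the weights $(\theta,\frac{1-\theta}2,\frac{1-\theta}2)$, $0<\theta<1$, such a triple satisfies (H). Let $\eta_\theta$ be its stationary measure carried by $J$, which is self-conformal.

\begin{theorem}\label{thm:example}
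There is a triple in $\cO$ such that
\[
\dimH\eta_{1/2}\leq\frac13,\qquad\limsup_{\theta\to1/2}\dimH\eta_\theta\geq\frac25,
\]
and $D_q(\eta_{1/2})\geq2/5$ for all $q\in(0,1)$. For $\eta=\eta_{1/2}$, the quantity $\eta\{x:u(x,r)\leq r^{7/20}\}$ tends to zero with $r$, but more slowly than any power of $r$.
\end{theorem}

We will make $f_2$ and $f_3$ agree at most points typical for $\theta=1/2$, and separate them at points typical for nearby weights. We use Marstrand's theorem for measures \cite{HT}: if a compactly supported probability measure on $\bR^2$ has lower Hausdorff dimension at least $s$, with $s\leq1$, then so does its image under $(x,y)\mapsto x+ty$ for almost every $t$.

\begin{proof}
Let $\Sigma=\{1,2,3\}^{\bN}$, with shift $T$ and the Bernoulli measures $\bP_\theta$ given by the weights. Give two sequences the distance $10^{-n}$ if they first differ at place $n$. For a triple in $\cO$, let $\pi(\omega)=\lim_nf_{\omega_1}\circ\dots\circ f_{\omega_n}(0)$, so that $\eta_\theta=\pi_*\bP_\theta$. Write $\bar\omega$ for the set of places $i$ with $\omega_i=1$.

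Call the triple \emph{admissible} if $f_1'=f_2'=f_3'=1/10$ near $\pi(\Sigma)$ and $\pi(\omega)$ determines $\bar\omega$. The first condition makes $\pi$ Lipschitz. We start from an admissible triple with $f_1(x)=(x+1)/10$ and $f_2(x)=f_3(x)=(x+7)/10$ on $J$. Put $\eps=10^{-3}$ and $\theta_k=\frac12+\frac1{100k}$ for $k\geq1$.

\medskip
\noindent\textbf{Step 1: One perturbation.}
Fix $k$ and an admissible triple. By the law of large numbers, there is a set $U\subset\Sigma$, depending only on the positions of the letter $1$ among finitely many places, such that
\[
\bP_{1/2}(U)<\eps2^{-k},\qquad\bP_{\theta_k}(U)>1-\eps .
\]
The compact sets $\pi(U)$ and $\pi(\Sigma\setminus U)$ are disjoint. Let $\chi_k$ be a smooth function equal to $1$ near the first and to $0$ near the second. For small $t$, perturb the triple so that on $J$ it becomes $(f_1+2t,\,f_2,\,f_3+t\chi_k)$. Define
\[
e(\omega)=2\cdot\one_{\{\omega_1=1\}}+\one_{\{\omega_1=3,\ T\omega\in U\}},\qquad\psi(\omega)=\sum_{i\geq0}10^{-i}e(T^i\omega).
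\]
Near $\pi(\Sigma)$ the maps have slope $1/10$ and $\chi_k$ is locally constant. Hence, for small $t$, the perturbed map with index $\omega_1$ sends $(\pi+t\psi)(T\omega)$ to $(\pi+t\psi)(\omega)$. The new coding map is therefore $\pi+t\psi$.

The number $\psi(\omega)$ determines its digits $e(T^i\omega)$, and so determines $\bar\omega$. The new triple is thus admissible unless
\[
t=-\frac{\pi(\omega)-\pi(\omega')}{\psi(\omega)-\psi(\omega')}\quad\text{for some }\omega,\omega'\text{ with }\psi(\omega)\neq\psi(\omega').
\]
These values form a locally Lipschitz image of an open subset of $\Sigma^2$. They have Hausdorff dimension at most $\log9/\log10<1$, hence zero Lebesgue measure.

Under $\bP_{\theta_k}$, the digits form an ergodic process. Given $\bar\omega$, they reveal an independent fair bit at each place $i\notin\bar\omega$ with $T^i\omega\in U$. Their entropy rate is therefore
\[
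h=-\theta_k\log\theta_k-(1-\theta_k)\log(1-\theta_k)+(1-\theta_k)\bP_{\theta_k}(U)\log2>1 .
\]
By the Shannon--McMillan--Breiman theorem, the law of $\psi$ has dimension $h/\log10>2/5$. The law of $(\pi,\psi)$ has at least this dimension. By Marstrand's theorem, for almost every small $t$ the perturbed triple is admissible and satisfies
\begin{equation}\label{eq:open}
\dimH\eta_{\theta_k}>2/5,\qquad\eta_{1/2}(\supp\chi_k)<\eps2^{-k}.
\end{equation}

\medskip
\noindent\textbf{Step 2: Passage to the limit.}
The coding map depends continuously on the triple in the uniform norm. Hence both conditions in \eqref{eq:open} are open in $\cO$, the first by Corollary~\ref{cor:lsc} and the second because $\supp\chi_k$ is closed. Perform Step 1 for $k=1,2,\dots$ in turn. Choose the parameters $t$ to decrease so fast that the triples converge in $C^\infty$ to an element of $\cO$ satisfying \eqref{eq:open} for every $k$. This gives the bound on the upper limit as $\theta\to1/2$.

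For the limit triple, $f_2=f_3$ on $J$ outside $W=\bigcup_k\supp\chi_k$, and $\eta_{1/2}(W)\leq\eps$. We may replace $\omega_i=3$ by $2$ at all places where $\pi(T^i\omega)\notin W$ without changing $\pi(\omega)$. By the ergodic theorem, $\eta_{1/2}$-almost every point thus has a coding with at most $2\eps n$ letters $3$ among the first $n$, for all large $n$. The number of such words of length $n$ is at most
\[
2^n\sum_{i\leq2\eps n}\binom ni\leq2^n\e^{0.015n}\leq9^{n/3}.
\]
So almost every point lies, for all large $n$, in a fixed union of at most $9^{n/3}$ intervals of length $9^{-n}$. It follows that $\dimH\eta_{1/2}\leq1/3$ and that $\eta\{u(\cdot,r)\leq r^{7/20}\}\to0$.

\medskip
\noindent\textbf{Step 3: The range $q<1$.}
On cylinders of length $n$, we have $\bP_{\theta_k}\leq(2\theta_k)^n\bP_{1/2}$. Their images under $\pi$ have diameter at most $9^{-n}$, so
\[
S_q(\eta_{\theta_k},9^{-n})\leq C(2\theta_k)^{qn}S_q(\eta_{1/2},9^{-n}).
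\]
By \eqref{eq:open}, for small $r$ the cells of $\eta_{\theta_k}$-mass at most $r^{2/5}$ carry at least half of $\eta_{\theta_k}$. Hence $S_q(\eta_{\theta_k},r)\geq\frac12r^{-2(1-q)/5}$, and
\[
D_q(\eta_{1/2})\geq\frac25-\frac{q\log(2\theta_k)}{(1-q)\log9}.
\]
Letting $k\to\infty$ gives $D_q(\eta_{1/2})\geq2/5$.

Finally, suppose that $\eta\{u(\cdot,r)\leq r^{7/20}\}\leq r^a$ for some $a>0$ along a sequence $r\to0$. Only $O(r^{-7/20})$ cells contain a point with $u(x,r)>r^{7/20}$, and the other cells have total mass at most $r^a$. By H\"older's inequality,
\[
S_q(r)\leq Cr^{-7(1-q)/20}+Cr^{aq-(1-q)}
\]
along that sequence. For $q$ close to $1$, this contradicts $D_q\geq2/5$.
\end{proof}

\subsection{Bi-Lipschitz maps}

Theorem~\ref{thm:A}(i) fails if $C^1$ is replaced by bi-Lipschitz. The construction is of the kind used in \cite{BBFLX} for box dimensions.

Let $\lambda_k\in\{1/3,1/4\}$ alternate on blocks whose lengths grow superexponentially. Let $K\subset J$ be the Cantor set obtained by keeping, at step $k$, the two end pieces of relative length $\lambda_k$ of each interval. Let $f_0,f_1$ act on $K$ by prefixing a digit to the binary address, and extend them affinely over the gaps. The slopes on the gaps are
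\[
\lambda_k(1-2\lambda_{k+1})/(1-2\lambda_k)\in[1/6,1/2].
\]
Since $K$ has zero Lebesgue measure, both maps are bi-Lipschitz contractions of $J$. Extend them to bi-Lipschitz circle homeomorphisms without a common fixed point.

For equal weights, the uniform measure on $K$ is stationary, and $S_2(\lambda_1\cdots\lambda_k)\approx2^{-k}$. Its lower and upper correlation dimensions are $1/2$ and $\log2/\log3$.

\appendix
\section{Proof of Lemma~\ref{lem:moment}}

It suffices to treat $G_n$, since the inverse RDS satisfies (H) and Jensen's inequality allows us to decrease $\alpha$. We use the classical fact that the absence of an invariant measure gives a spectral gap in the unitary representation on $L^2$. This mechanism also underlies \cite{GKM}.

Let $U_f\phi=|f'|^{m/2}\phi\circ f$, which is unitary on $L^2(M,\dd x)$, and let $U=\int U_f\,\dd\nu(f)$. Suppose that $\spr(U)=1$. Then there are unit vectors $\phi_k$ and a number $z$ with $|z|=1$ such that $\|U\phi_k-z\phi_k\|\to0$. Hence
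\[
\int\|U_f\phi_k-z\phi_k\|^2\,\dd\nu(f)=2-2\operatorname{Re}\langle U\phi_k,z\phi_k\rangle\to0 .
\]
The probability measures $\mu_k=|\phi_k|^2\dd x$ therefore satisfy
\[
\int\|f_*\mu_k-\mu_k\|_{\mathrm{TV}}\,\dd\nu(f)\to0.
\]
Any weak limit point is invariant under $\nu$-almost every $f$, and so under all of $\cF$. This contradicts (H). Thus $\spr(U)<1$.

Suppose that some ergodic stationary measure $\mu$ has exponent
\[
\chi=\iint\log|f'(x)|\,\dd\nu(f)\,\dd\mu(x)\geq0 .
\]
By the ergodic theorem, there is $x$ such that $\frac1n\log|G_n'(x)|\to\chi$ almost surely. Fix $\eps>0$. For large $n$, with probability at least $1/2$, we have $\big|\log|G_j'(x)|-j\chi\big|\leq\eps n$ for all $j\leq n$. On this event, Lemma~\ref{lem:dist} gives $|G_n'|\geq\e^{(\chi-2\eps)n}$ on $B(x,\delta_\eps\e^{-(\chi+2\eps)n})$. Since $U^n\one=\bE[|G_n'|^{m/2}]$, we obtain $\|U^n\one\|\geq c_\eps\e^{-2m\eps n}$ with $c_\eps>0$. For small $\eps$ this contradicts $\spr(U)<1$.

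So every stationary measure has negative exponent. It follows that $\max_x\bE[\log|G_N'(x)|]<0$ for some $N$. Otherwise, choose $x_n$ with $\bE[\log|G_n'(x_n)|]\geq0$ for each $n$. A weak limit point of $\frac1n\sum_{j<n}\bE[\delta_{G_jx_n}]$ would be stationary with nonnegative exponent.

The variables $\log|G_N'(x)|$ are uniformly bounded, so Taylor's formula gives $\sup_x\bE[|G_N'(x)|^\alpha]<1$ for small $\alpha>0$. The sequence $\sup_x\bE[|G_n'(x)|^\alpha]$ is submultiplicative, and the lemma follows. \qed

\end{document}
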